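# Minimax Rates for Generalized Regret in Online Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized regret $\operatorname{regret}^n$ of Meng and Liu is the least integral of a monotone operator along a polyline with $n$ bends. We ask how the index $n$ affects the speed of learning. For a fixed $L$-Lipschitz monotone operator on a high-dimensional Euclidean ball of radius $R$, the minimax $\operatorname{regret}^n$ after $T$ rounds is of order $LR^2/(T\min\{n+1,T\})$, up to a factor $\ln(n+2)$. Thus $n$ interpolates between the rate $1/T$ of variational inequalities and the rate $1/T^2$ of smooth convex minimization. The lower bound holds for randomized learners and requires a nonlinear operator. The same operator determines, up to a logarithm, how much circulation is compatible with acceleration.

## 1 Introduction

In online monotone optimization, the learner plays a point of a convex set $C$, and the feedback comes from a monotone operator $M$ that need not be a gradient. Gemp and Mahadevan (2016, 2017) compare a play $x$ with a reference point $z$ through the integral $W(z,x)$ of $M$ along the segment from $z$ to $x$. Meng and Liu (2021) allow the path to bend, and define
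$$
\operatorname{regret}^n(z,x):=\inf_{\alpha_1,\dots,\alpha_n\in C}\ \sum_{i=0}^{n}W(\alpha_i,\alpha_{i+1}),\qquad \alpha_0=z,\quad \alpha_{n+1}=x. \tag{1}
$$
They interpret $n$ as a nesting depth of meta-algorithms, and their regret bounds do not depend on it. Against arbitrarily changing operators this is to be expected, since (1) is at most $\langle Mx,x-z\rangle$, with equality for constant operators. We ask what happens when the operator is fixed: *does a larger $n$ permit faster learning, and by how much?*

The optimal rate is $1/T$ for Lipschitz monotone variational inequalities (Nemirovski, 2004; Ouyang and Xu, 2021), and $1/T^2$ for gradients of smooth convex functions (Nesterov, 1983; Guzmán and Nemirovski, 2015). Anchored extragradient methods (Lee and Kim, 2021; Cai et al., 2024) give $O(1/T)$ for every $\operatorname{regret}^n$. For $n\geqslant1$, the earlier results known to us leave the whole range between these two rates open.

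Acceleration for non-conservative operators is available when the gradient part has its own oracle (Chen et al., 2017; Lee et al., 2026). Here the learner sees only $M$. Vyas and Bullins (2026) use integrals around triangles, which appear as additive errors in $O(1/T)$ bounds. The closest work is that of Devolder et al. (2013, 2014), who quantify the trade-off between acceleration and the errors of an inexact convex oracle. Our upper bound reduces to their setting. Their lower bound comes from nonsmooth functions, whose oracles are discontinuous, so it does not cover Lipschitz operators.

We obtain the following results.

- **Rates for every $n$.** The minimax value of $\operatorname{regret}^n$ after $T$ rounds satisfies
$$
\frac{2^{-19}LR^2}{T\min\{(n+1)\ln(n+2),\,T\}}\leqslant \mathcal V_n(T)\leqslant\frac{80\,LR^2}{T\min\{n+1,\,T\}}. \tag{2}
$$
The order is exactly $1/T$ for each fixed $n$, and exactly $1/T^2$ for $n\geqslant T$. In between, a factor of at most $O(\ln(n+2))$ remains open. For $n\geqslant10$ the upper bound holds in any normed space with a strongly convex regularizer.

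- **A new hard operator.** For affine operators, five bends already give the rate $1/T^2$, so the classical hard instances cannot prove (2). We construct a Lipschitz monotone operator that reveals one coordinate per round, although its integrals along all segments match the increments of one convex function up to a dimension-free error.

- **Acceleration under small circulation.** If the integrals around triangles are at most $\delta$, the minimax straight-line regret is of order $LR^2/T^2+\min\{R\sqrt{L\delta/T},\,LR^2/T\}$, up to the square root of a logarithm.

## 2 Preliminaries

Let $C$ be a closed convex subset of a real normed space $E$, and let $a\in C$. Let $\psi\colon C\to[0,R^2/2]$ be $1$-strongly convex with $\psi(a)=0$. We assume that $\psi$ plus any element of $E^*$ attains its minimum on $C$. Note that $\|x-a\|\leqslant R$ on $C$. In the *Euclidean case*, $C$ is the ball of radius $R$ about $a=0$ in $\mathbb R^d$, and $\psi=\frac12\|\cdot\|^2$.

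Throughout, $M\colon C\to E^*$ is monotone and $L$-Lipschitz, and
$$
W(z,x):=\int_0^1\langle M(z+\tau(x-z)),x-z\rangle\,d\tau .
$$
Then $W(z,x)=-W(x,z)$, and
$$
\langle Mz,x-z\rangle\leqslant W(z,x)\leqslant\min\Big\{\langle Mx,x-z\rangle,\ \langle Mz,x-z\rangle+\tfrac L2\|x-z\|^2\Big\}. \tag{3}
$$
Vertices may repeat in (1), so $\operatorname{regret}^n$ is non-increasing in $n$.

**Definition (Circulation).** The circulation of $M$ is
$$
\delta(M):=\sup_{x,y\in C}\big[W(a,x)+W(x,y)+W(y,a)\big]\in[0,\infty).
$$

The next lemma attaches a convex loss to every such operator. All lemmas are proved in the appendices.

**Lemma 1 (Hidden Convex Loss).** *Let $\delta=\delta(M)$, $\ell_y(x)=W(a,y)+\langle My,x-y\rangle$ and $f=\sup_{y\in C}\ell_y$. Then $f$ is convex, and for all $x,y,z\in C$:*

*(a) $\ell_y(x)\leqslant f(x)\leqslant\ell_y(x)+\frac L2\|x-y\|^2+2\delta$;*

*(b) $W(z,x)\leqslant f(x)-f(z)+2\delta$;*

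*(c) $\operatorname{regret}^{3j+4}(z,x)\leqslant f(x)-f(z)-j\delta$ for every integer $j\geqslant0$.*

**Remark.** The function $W(a,\cdot)$ is the path integral loss of Gemp and Mahadevan (2017), which can be non-convex. Passing to $f$ imitates the antiderivative of Rockafellar (1966). Part (a) says that $M$ supplies the slopes of a $(2\delta,L)$-oracle in the sense of Devolder et al. (2014). Part (c) says that additional bends offset the errors of this oracle.

## 3 The Stationary Game

The adversary fixes $M$. At rounds $t=1,\dots,T$,
$$
\text{the learner plays }x_t\in C\text{ and observes }x_t^*=Mx_t .
$$
The learner then plays $x_{T+1}$, and is charged its instantaneous generalized regret against the worst reference point. The learner knows $n,T,L$ and $C$, and may randomize. In the Euclidean case we put
$$
\mathcal V_n(T):=\sup_d\ \inf_{\text{learner}}\ \sup_M\ \mathbb E\sup_{z\in C}\operatorname{regret}^n(z,x_{T+1}).
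$$
We write $\mathcal V_0(T;\delta)$ for the value when $n=0$ and $M$ is known to satisfy $\delta(M)\leqslant\delta$.

## 4 Strategies

The first strategy is Capped Momentum, $\mathrm{CM}(k)$, where $1\leqslant k\leqslant(T+1)/2$. Let $\theta_t=\min\{(t+1)/2,k\}$ and $v_0=w_0=a$. For $t\leqslant T$,
$$
\begin{aligned}
x_t&=(1-\theta_t^{-1})w_{t-1}+\theta_t^{-1}v_{t-1},\\
v_t&=\arg\min_{v\in C}\Big\langle\sum_{i=1}^t\theta_ix_i^*,v\Big\rangle+L\psi(v),\\
w_t&=(1-\theta_t^{-1})w_{t-1}+\theta_t^{-1}v_t .
\end{aligned}
$$
The last play is $x_{T+1}=\sum_t\theta_tv_t\big/\sum_t\theta_t$.

The second strategy is Anchored Extragradient (AEG), for the Euclidean case. Let $P_C$ be the projection onto $C$, $y_0=a$, $r_0=0$, and
$$
\begin{aligned}
b_j&=\frac{a+jy_j}{j+1}, & y_{j+1/2}&=P_C\Big(b_j-\frac{j\,r_j}{(j+1)L}\Big),\\
y_{j+1}&=P_C\Big(b_j-\frac{My_{j+1/2}}{L}\Big), & r_{j+1}&=L(b_j-y_{j+1})+My_{j+1}-My_{j+1/2}.
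\end{aligned}
$$
The learner plays $y_{1/2},y_1,y_{3/2},\dots$ and finishes with $x_{T+1}=y_{\lceil T/2\rceil}$.

**Remark.** Both strategies are variants of known methods. CM follows the intermediate gradient method of Devolder et al. (2013). Its sequence $v_t$ is the strategy $S$ of Meng and Liu (2021) with exact estimates $\widehat x_t^*=x_t^*$. AEG is the method of Lee and Kim (2021) in the composite form of Cai et al. (2024), with the half step projected so that all plays are feasible.

## 5 Regret Analysis

We first record how CM responds to two kinds of error.

**Lemma 2.** *Run $\mathrm{CM}(k)$. Let $f$ be convex on $C$, and let $\varepsilon,\beta\geqslant0$. Suppose that for each $t\leqslant T$ there is an affine function $\ell_t$ with slope $g_t$ such that*
$$
\ell_t\leqslant f\leqslant\ell_t+\tfrac L2\|\cdot-x_t\|^2+\varepsilon\ \text{ on }C,\qquad \langle g_t-x_t^*,v-z\rangle\leqslant\beta\quad\forall v,z\in C .
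$$
*Then $f(x_{T+1})-f(z)\leqslant LR^2/(kT)+k\varepsilon+\beta$ for all $z\in C$.*

**Theorem 3 (Generalized Regret for CM).** *For all $z\in C$, the strategy $\mathrm{CM}(k)$ satisfies*
$$
\operatorname{regret}^0(z,x_{T+1})\leqslant\frac{LR^2}{kT}+4k\,\delta(M).
$$
*If $2k$ is an integer and $n\geqslant6k+4$, then, whatever the value of $\delta(M)$,*
$$
\operatorname{regret}^n(z,x_{T+1})\leqslant\frac{LR^2}{kT}.
$$

*Proof.* By Lemma 1(a), Lemma 2 applies with $\ell_t=\ell_{x_t}$, $\varepsilon=2\delta(M)$ and $\beta=0$. Hence
$$
f(x_{T+1})-f(z)\leqslant \frac{LR^2}{kT}+2k\,\delta(M).
$$
The first claim follows from Lemma 1(b) and $k\geqslant1$. The second follows from Lemma 1(c) with $j=2k$. ∎

Small values of $n$ are covered by AEG.

**Lemma 4 (Generalized Regret for AEG).** *In the Euclidean case, AEG satisfies $\operatorname{regret}^n(z,x_{T+1})\leqslant8LR^2/T$ for all $n\geqslant0$ and $z\in C$.*

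## 6 Lower Bounds

In this section we work in the Euclidean case and set $N=T+1$. For $y\in\mathbb R^N$, let $[y]_t=(y_1,\dots,y_t,0,\dots,0)$.

**Definition (Chain).** A continuous map $G\colon\mathbb R^N\to\mathbb R^N$ is a chain if, for every $t\in\{1,\dots,N\}$,
$$
\max_{j\geqslant t}|y_j|\leqslant\frac1{2N}\quad\Longrightarrow\quad G(y)=[G([y]_t)]_t .
$$

Let $G$ be a monotone $\lambda$-Lipschitz chain, let $\rho>0$, and let $U$ be a $d\times N$ matrix with orthonormal columns. Define
$$
Y_Ux:=\frac\rho RU^\top x,\qquad M_Ux:=\frac{LR}{\lambda\rho}\,U\,G(Y_Ux),\qquad \kappa:=\frac{LR^2}{\lambda\rho^2}. \tag{4}
$$
Then $M_U$ is monotone and $L$-Lipschitz. Its integral along a segment is $\kappa$ times the integral of $G$ along the image of that segment under $Y_U$.

The following lemma is the usual random rotation argument (Woodworth and Srebro, 2016; Carmon et al., 2020).

**Lemma 5.** *Let $d\geqslant N+80\rho^2N^4$, and let $U$ be uniformly random. For every learner facing $M_U$, with probability at least $0.95$ the last coordinate of $Y_Ux_{T+1}$ has absolute value at most $1/(2N)$.*

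A smoothed version of $\max_i(y_i-2i)$, as in Guzmán and Nemirovski (2015), gives the classical bound.

**Lemma 6.** *For all $n\geqslant0$ and $\delta\geqslant0$, both $\mathcal V_n(T)$ and $\mathcal V_0(T;\delta)$ are at least $LR^2/(64T^2)$.*

The offsets $2i$ break ties between coordinates. They grow to order $N$, and this is why that instance yields only $1/T^2$. We break ties with a non-conservative map instead.

**Definition (Record Map).** For $h\in\mathbb R^{N+1}$, put $\Gamma_0(h)=0$ and, for $1\leqslant i\leqslant N+1$,
$$
\Gamma_i(h):=\Big(\max_{j\leqslant i}h_j-\max_jh_j+1\Big)_+,\qquad \pi_i(h):=\Gamma_i(h)-\Gamma_{i-1}(h).
$$

Thus $\pi(h)$ is a probability vector. It is the law of the first index that comes within a uniformly random tolerance in $[0,1]$ of the maximum. In particular,
$$
\pi_i(h)>0\quad\Longrightarrow\quad h_i>\max_jh_j-1\ \text{ and }\ h_i>h_j\ \text{ for all }j<i. \tag{5}
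$$

**Lemma 7.** *For all $h,h'$, we have $\langle\pi(h)-\pi(h'),h-h'\rangle\geqslant\frac12\|\pi(h)-\pi(h')\|^2$. In particular, $\pi$ is monotone and $2$-Lipschitz.*

We apply the record map to $N$ affine functions and one convex function. Fix $m\geqslant12$, let $\bar y=-m\mathbf 1\in\mathbb R^N$, and set
$$
s(y):=\max_{\|q\|_1\leqslant1}\Big\{\langle q,y-\bar y\rangle-\tfrac12\|q\|^2\Big\}-m+\tfrac12,
\qquad \omega(\sigma):=\sigma+\tfrac12\sqrt{1+\sigma^2}-5,
\qquad g:=\omega\circ s .
$$
The hard operator is
$$
H(y):=\sum_{i=1}^{N+1}\pi_i(h(y))\,\nabla h_i(y),\qquad h_i(y):=y_i-\frac iN\ \ (i\leqslant N),\qquad h_{N+1}:=g .
$$

**Lemma 8.** *The following statements hold.*

*(a) $H$ is monotone and $9$-Lipschitz.*

*(b) $H$ is a chain.*

*(c) The integral of $H$ along any segment from $y$ to $y'$ differs from $g(y')-g(y)$ by at most $60\ln m$.*

*(d) $\bar y$ minimizes $g$, and $g(y)-g(\bar y)\geqslant(m-1)/2$ whenever $y_N\geqslant-1/2$.*

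**Remark.** Near the level $s=0$, the function $g$ lies below the undiscovered affine pieces, and the record map reveals only the first of them. For $|s|\geqslant12$, the function $g$ exceeds every affine piece by more than $1$, so $H=\nabla g$. All non-conservative behavior is therefore confined to a shell between two convex sets. This is why the error in (c) does not depend on $N$.

**Theorem 9 (Lower Bound).** *Let $m\geqslant32$ satisfy $60(n+1)\ln m\leqslant0.21m$, and let $d\geqslant N+80m^2N^5$. For every randomized learner there is a monotone $L$-Lipschitz operator $M$ such that*
$$
\mathbb E\sup_{z\in C}\operatorname{regret}^n(z,x_{T+1})\geqslant\frac{LR^2}{72\,mT},\qquad \delta(M)\leqslant\frac{20\,LR^2\ln m}{m^2T}.
$$

*Proof.* Use (4) with $G=H$, $\lambda=9$ and $\rho=m\sqrt N$, so that $\kappa=LR^2/(9m^2N)$. The increments of $g$ cancel around a triangle. By Lemma 8(c), $\delta(M_U)\leqslant180\kappa\ln m$ for every $U$, which gives the second claim.

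The point $z=(R/\rho)U\bar y$ lies in $C$, and $Y_Uz=\bar y$. Applying Lemma 8(c) to each of the $n+1$ segments of a polyline gives
$$
\operatorname{regret}^n(z,x)\geqslant\kappa\big(g(Y_Ux)-g(\bar y)-0.21m\big),\qquad\forall x\in C .
$$
Take $U$ uniformly at random. By Lemmas 5 and 8(d), the expectation of the right side at $x=x_{T+1}$ is at least
$$
\kappa\big(0.475(m-1)-0.21m\big)\geqslant\frac{\kappa m}4=\frac{LR^2}{36\,mN}\geqslant\frac{LR^2}{72\,mT}.
$$
Some fixed $U$ achieves at least this average. ∎

## 7 Instantiations

### 7.1 Lipschitz Monotone Operators

**Corollary 10 (Minimax Generalized Regret).** *The bounds (2) hold for all $n\geqslant0$ and $T\geqslant1$.*

*Proof.* For $n\leqslant9$, the upper bound follows from Lemma 4. For $n\geqslant10$, apply Theorem 3 with
$$
k=\min\Big\{\Big\lfloor\frac{n-4}6\Big\rfloor,\frac{T+1}2\Big\}\geqslant\frac{\min\{n+1,T\}}{16}.
$$
For the lower bound, take $m=2^{12}(n+1)\ln(n+2)$. Then $\ln m\leqslant14\ln(n+2)$ and $840/2^{12}<0.21$, so Theorem 9 applies. Take the larger of its bound and that of Lemma 6. ∎

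**Remark.** The hierarchy does not collapse at any finite level. For $\gamma\in[0,1]$, the rate $T^{-1-\gamma}$ is attainable with $O(T^\gamma)$ bends, and it requires $n+1=\Omega(T^\gamma/\ln T)$.

### 7.2 Operators with Small Circulation

**Corollary 11 (Acceleration versus Circulation).** *Let $\delta>0$ and $\nu=\sqrt{1+LR^2/(\delta T)}$. Then*
$$
\frac{2^{-19}LR^2}{T\min\{\nu\sqrt{\ln(1+\nu)},\,T\}}\leqslant\mathcal V_0(T;\delta)\leqslant\frac{12\,LR^2}{T\min\{\nu,T\}}.
$$

*Proof.* If $\nu\leqslant\sqrt2$, the upper bound follows from Lemma 4. Otherwise take $k=\min\{\sqrt{\nu^2-1},(T+1)/2\}$. Then $k\geqslant\frac12\min\{\nu,T\}$ and $k^2\delta\leqslant LR^2/T$, so Theorem 3 gives the sufficient bound $5LR^2/(kT)$.

For the lower bound, take $n=0$ and $m=2^{12}\nu\sqrt{\ln(1+\nu)}$. Then $\ln m\leqslant14\ln(1+\nu)$. Since $\sqrt{\ln(1+\nu)}\leqslant\nu$, Theorem 9 applies. Its operator has circulation at most $LR^2/(\nu^2T)\leqslant\delta$. Combine this with Lemma 6. ∎

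**Remark.** The rate $O(LR^2/T^2)$ survives when $\delta=O(LR^2/T^3)$. No learner retains it when $\delta T^3/(LR^2\ln T)\to\infty$. Thus error accumulation in accelerated methods persists even when the oracle is Lipschitz, monotone, and accurate in its integral along every segment.

### 7.3 Affine Operators

**Corollary 12 (Collapse for Affine Operators).** *In the Euclidean case, if $M$ is affine, then $\mathrm{CM}((T+1)/2)$ satisfies $\operatorname{regret}^5(z,x_{T+1})\leqslant2LR^2/T^2$ for all $z\in C$.*

*Proof.* Write $Mx=\nabla f(x)+Ax$, where $f$ is a convex $L$-smooth quadratic and $A$ is skew-symmetric. Lemma 2 applies to the tangents of $f$ at $x_t$, with $\varepsilon=0$ and $\beta=2\|A\|R^2$. Hence
$$
f(x_{T+1})-f(z)\leqslant \frac{2LR^2}{T^2}+2\|A\|R^2.
$$
Moreover, $W(y,y')=f(y')-f(y)+\langle Ay,y'\rangle$. The polyline $z,0,y,y',-y,0,x_{T+1}$ has five interior vertices, and its integral is $f(x_{T+1})-f(z)+2\langle Ay,y'\rangle$. The infimum of the last term over $y,y'\in C$ is $-2\|A\|R^2$. ∎

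## 8 Conclusions and Future Work

In the stationary game, $n$ bends speed up learning by a factor of order $\min\{n+1,T\}$, up to $\ln(n+2)$. The upper bound comes from a convex loss hidden in the operator. The lower bound comes from an operator whose rotation is confined to a thin shell.

We have not determined whether the logarithm in (2) is necessary. It enters only through Lemma 8(c). It also remains open whether a single strategy can attain the upper bound for all $n$ at once, and what the rates are when the operator drifts slowly.

## A Proof of Lemma 1

The function $f$ is a supremum of affine functions, hence convex. Let $u=W(a,\cdot)$. The definition of $\delta$, applied to both orientations of a triangle, gives
$$
|W(y,x)-u(x)+u(y)|\leqslant\delta. \tag{6}
$$
By (3) and (6), $\ell_y(x)\leqslant u(y)+W(y,x)\leqslant u(x)+\delta$. Since $\ell_x(x)=u(x)$, we obtain
$$
u\leqslant f\leqslant u+\delta. \tag{7}
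$$
Thus $f(x)\leqslant u(y)+W(y,x)+2\delta$, and (3) yields (a). Part (b) follows from (6) and (7).

For (c), go from $z$ to $a$, traverse a triangle based at $a$ exactly $j+1$ times, and go from $a$ to $x$. This polyline has $1+3(j+1)$ interior vertices. The triangle can be chosen with integral arbitrarily close to $-\delta$. Therefore
$$
\operatorname{regret}^{3j+4}(z,x)\leqslant u(x)-u(z)-(j+1)\delta\leqslant f(x)-f(z)-j\delta. \qquad ∎
$$

## B Proof of Lemma 2

Let $\Delta_t=f(w_t)-f(z)$. Since $w_t-x_t=(v_t-v_{t-1})/\theta_t$, the hypotheses give
$$
f(w_t)\leqslant(1-\theta_t^{-1})f(w_{t-1})+\theta_t^{-1}\ell_t(v_t)+\frac L{2\theta_t^2}\|v_t-v_{t-1}\|^2+\varepsilon
$$
and $\ell_t(v_t)\leqslant f(z)+\langle x_t^*,v_t-z\rangle+\beta$. Hence
$$
\theta_t^2\Delta_t-(\theta_t^2-\theta_t)\Delta_{t-1}\leqslant\theta_t\langle x_t^*,v_t-z\rangle+\frac L2\|v_t-v_{t-1}\|^2+\theta_t(k\varepsilon+\beta). \tag{8}
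$$

Let $F_t$ be the function minimized by $v_t$, with $F_0=L\psi$. Strong convexity of $F_{t-1}$ gives
$$
F_t(v_t)\geqslant F_{t-1}(v_{t-1})+\frac L2\|v_t-v_{t-1}\|^2+\theta_t\langle x_t^*,v_t\rangle .
$$
We have $F_0(v_0)=0$ and $F_T(v_T)\leqslant F_T(z)$. So the first two terms on the right of (8), summed over $t$, total at most $L\psi(z)\leqslant LR^2/2$.

Since $\theta_1=1$, the left sides of (8) sum to $\sum_{t=1}^Tc_t\Delta_t$, where $c_T=\theta_T^2$ and, for $t<T$,
$$
c_t=\theta_t^2-\theta_{t+1}^2+\theta_{t+1}\geqslant\theta_t^2-(\theta_{t+1}-\tfrac12)^2\geqslant0 .
$$
Put $\Theta=\sum_t\theta_t$. Then $\sum_tc_t=\Theta$. Summing the identities $\theta_t^2w_t-(\theta_t^2-\theta_t)w_{t-1}=\theta_tv_t$ gives $\sum_tc_tw_t=\Theta x_{T+1}$. By Jensen's inequality,
$$
f(x_{T+1})-f(z)\leqslant\frac{LR^2}{2\Theta}+k\varepsilon+\beta .
$$
Finally, $\theta_t\geqslant k(t+1)/(T+1)$ implies $\Theta\geqslant kT/2$. ∎

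## C Proof of Lemma 4

We use the potential of Lee and Kim (2021). Put
$$
\xi_j=L(b_j-y_{j+1}),\qquad K_j=\frac{j+1}L\big\langle(j+1)r_{j+1}-jr_j,\ \xi_j\big\rangle .
$$
Since $y_{j+1}\in C$ and $P_C$ is nonexpansive,
$$
\|r_{j+1}-\xi_j\|\leqslant L\|y_{j+1}-y_{j+1/2}\|\leqslant\Big\|\xi_j-\frac j{j+1}r_j\Big\| .
$$
Squaring and multiplying by $(j+1)^2$ gives
$$
(j+1)^2\|r_{j+1}\|^2-j^2\|r_j\|^2\leqslant2LK_j. \tag{9}
$$

For $j\geqslant1$, the vector $r_j-My_j$ lies in the normal cone of $C$ at $y_j$. By monotonicity, $j(j+1)\langle r_{j+1}-r_j,y_{j+1}-y_j\rangle\geqslant0$ for all $j\geqslant0$. The definitions of $b_j$ and $\xi_j$ give
$$
j(y_{j+1}-y_j)=a-y_{j+1}-\tfrac{j+1}L\xi_j,\qquad (j+1)(y_{j+1}-y_j)=a-y_j-\tfrac{j+1}L\xi_j .
$$
Substitute the first identity in the term with $r_{j+1}$, and the second in the term with $r_j$. This yields
$$
(j+1)\langle r_{j+1},y_{j+1}-a\rangle-j\langle r_j,y_j-a\rangle\leqslant-K_j. \tag{10}
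$$

By (9) and (10), the quantity $\frac{j^2}{2L}\|r_j\|^2+j\langle r_j,y_j-a\rangle$ is non-increasing. It vanishes at $j=0$, so $\|r_j\|\leqslant2LR/j$ for $j\geqslant1$. For $j=\lceil T/2\rceil$, computing $y_j$ takes $2j-1\leqslant T$ observations, and
$$
W(z,y_j)\leqslant\langle My_j,y_j-z\rangle\leqslant\langle r_j,y_j-z\rangle\leqslant\frac{8LR^2}T. \qquad ∎
$$

## D Proof of Lemma 5

Fix the learner's random seed, and let $U_1,\dots,U_N$ be the columns of $U$. Consider the auxiliary game in which the answer to the play $\widetilde x_t$ is
$$
\frac{LR}{\lambda\rho}\,U\,\big[G([Y_U\widetilde x_t]_t)\big]_t .
$$
This answer depends only on $\widetilde x_t$ and $U_1,\dots,U_t$. By induction, $\widetilde x_t$ is a function of $U_1,\dots,U_{t-1}$.

Given these columns, each $U_j$ with $j\geqslant t$ is uniform on the unit sphere of a subspace of dimension $d-t+1>d-N$. Hence $\mathbb E\,(Y_U\widetilde x_t)_j^2\leqslant\rho^2/(d-N)$. By Markov's inequality and a union bound, the event
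$$
|(Y_U\widetilde x_t)_j|\leqslant\frac1{2N}\quad\text{for all }1\leqslant t\leqslant j\leqslant N
$$
fails with probability at most $4N^4\rho^2/(d-N)\leqslant0.05$.

On this event, the chain property shows that every auxiliary answer equals $M_U\widetilde x_t$. The two games therefore have the same plays. Take $t=j=N$, and average over the seed. ∎

## E Proof of Lemma 6

Let
$$
\varphi(y)=\max_q\Big\{\sum_iq_i(y_i-2i)-\tfrac12\|q\|^2\Big\},
$$
where $q$ ranges over probability vectors in $\mathbb R^N$. This function is convex. Its gradient is the maximizer, which is a projection onto the simplex. So the gradient is $1$-Lipschitz and has the form $q_i=(y_i-2i-\zeta)_+$ for some $\zeta\in\mathbb R$.

Suppose that $|y_j|\leqslant1/(2N)$ for all $j\geqslant t$. Since $q_t\leqslant1$, we have $\zeta\geqslant y_t-2t-1\geqslant y_j-2j$ for $j>t$. Thus $q_j=0$ for $j>t$, and the same holds at $[y]_t$. The two maximization problems agree on vectors supported on the first $t$ coordinates, so they have the same maximizer. Hence $\nabla\varphi$ is a chain.

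We have $\varphi(-4N\mathbf 1)\leqslant-4N-2$, whereas $\varphi(y)\geqslant-2N-1$ if $y_N\geqslant-1/2$. Use (4) with $G=\nabla\varphi$, $\lambda=1$ and $\rho=4N^{3/2}$. The operator $M_U$ is conservative, so $\delta(M_U)=0$, and for every $n$,
$$
\sup_{z\in C}\operatorname{regret}^n(z,x)=\kappa\Big(\varphi(Y_Ux)-\min_{\|y\|\leqslant\rho}\varphi(y)\Big)\geqslant0 .
$$
By Lemma 5, the expectation at $x=x_{T+1}$ is at least $1.9N\kappa\geqslant LR^2/(16N^2)\geqslant LR^2/(64T^2)$. ∎

## F Proof of Lemma 7

Write $\Gamma=(\Gamma_1,\dots,\Gamma_{N+1})$. For every $i$, we have $h_i-\Gamma_i(h)\leqslant\max_jh_j-1$. By (5), equality holds when $\pi_i(h)>0$. Since $\pi(h)$ and $\pi(h')$ are probability vectors,
$$
\langle h-\Gamma(h),\ \pi(h)-\pi(h')\rangle\geqslant0 .
$$
Add the same inequality with $h$ and $h'$ exchanged, and put $D_i=\Gamma_i(h)-\Gamma_i(h')$. Since $D_0=D_{N+1}=0$,
$$
\langle h-h',\pi(h)-\pi(h')\rangle\geqslant\sum_{i=1}^{N+1}D_i(D_i-D_{i-1})=\frac12\sum_{i=1}^{N+1}(D_i-D_{i-1})^2=\frac12\|\pi(h)-\pi(h')\|^2. \qquad ∎
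$$

## G Proof of Lemma 8

The function $s$ is convex. Its gradient is the maximizer $q$, namely the Euclidean projection of $y-\bar y$ onto the unit $\ell_1$ ball. Hence $\nabla s$ is $1$-Lipschitz, $\|\nabla s\|\leqslant1$, and
$$
|q_i|=(|y_i+m|-\zeta)_+\quad\text{for some }\zeta\geqslant0. \tag{11}
$$
Testing $q=\pm e_i$ and using Hölder's inequality, we find
$$
\|y-\bar y\|_\infty-m\leqslant s(y)\leqslant\|y-\bar y\|_\infty-m+\tfrac12,\qquad\text{so}\qquad -2m-s(y)\leqslant y_i\leqslant s(y). \tag{12}
$$
Also $\frac12\leqslant\omega'\leqslant\frac32$ and $0\leqslant\omega''\leqslant\frac12$. Therefore $g$ is convex, $\|\nabla g\|\leqslant\frac32$, and $\nabla g$ is $2$-Lipschitz. Below we write $p=\pi(h(y))$ and $p'=\pi(h(y'))$.

**(a)** Each $h_i$ is convex and $p_i\geqslant0$, so $\langle H(y),y-y'\rangle\geqslant\langle p,h(y)-h(y')\rangle$. Adding the symmetric inequality and applying Lemma 7 proves monotonicity.

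The Jacobian $J$ of $h$ satisfies $\|J\|^2\leqslant1+\frac94=\frac{13}4$ everywhere, and
$$
H(y)-H(y')=J(y)^\top(p-p')+p'_{N+1}\big(\nabla g(y)-\nabla g(y')\big).
$$
By Lemma 7, the Lipschitz constant of $H$ is at most $2\cdot\frac{13}4+2<9$.

**(b)** Suppose that $|y_j|\leqslant1/(2N)$ for all $j\geqslant t$. The point $[y]_t$ satisfies the same hypothesis, so what follows applies to both points. For $t<j\leqslant N$ we have $h_j(y)\leqslant h_t(y)$. These entries receive zero weight and do not affect any running maximum. Let $\sigma=\max_{i\leqslant t}|y_i+m|-m$.

If $\sigma\leqslant3/2$, then $s(y)\leqslant2$ by (12), and
$$
g(y)\leqslant\omega(2)<-\tfrac32\leqslant h_t(y).
$$
So the last entry also receives zero weight and affects no running maximum. Hence $H(y)=\sum_{i\leqslant t}p_ie_i$, with $p$ determined by $y_1,\dots,y_t$.

If $\sigma>3/2$, then $|q_i|\leqslant1$ forces $\zeta\geqslant m+\sigma-1>m+1/2$ in (11). So $q_j=0$ for $j>t$. The maximization defining $s$ can therefore be restricted to the first $t$ coordinates. Thus $g$ and $\nabla g$ take the same values at $y$ and $[y]_t$, and so does $p$. Moreover, $\nabla g(y)$ is supported on the first $t$ coordinates.

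In both cases $H(y)=[H([y]_t)]_t$.

**(c)** We have
$$
H(y)-\nabla g(y)=\sum_{i\leqslant N}p_ie_i-\Big(\sum_{i\leqslant N}p_i\Big)\nabla g(y). \tag{13}
$$
If $p_i>0$ for some $i\leqslant N$, then (5) and (12) give
$$
s(y)\geqslant y_i>g(y)-1>s(y)+\tfrac12|s(y)|-6 .
$$
Consequently,
$$
p_i>0,\ i\leqslant N\quad\Longrightarrow\quad |s(y)|<12\ \text{ and }\ y_i>-12. \tag{14}
$$
It suffices to integrate (13) over the part of the segment where $s\leqslant12$. If nonempty, this part is a segment, because $s$ is convex. Parametrize it as $y(\tau)=y(0)+\tau v$, $\tau\in[0,1]$. By (12), all its coordinates lie in $[-2m-12,12]$, so $|v_i|\leqslant2m+24$.

If $p_i>0$ at $y(\tau)$ and $i\leqslant N$, then (14) yields
$$
(1-\tau)v_i=y_i(1)-y_i(\tau)\leqslant24,\qquad -\tau v_i=y_i(0)-y_i(\tau)\leqslant24 .
$$
The first term of (13) therefore contributes, in absolute value, at most
$$
\int_0^1\min\Big\{2m+24,\ \frac{24}{\min\{\tau,1-\tau\}}\Big\}\,d\tau\leqslant48+48\ln\Big(1+\frac m{12}\Big).
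$$

By (14), the second term contributes at most the variation of $g(y(\tau))$ over the set where $\omega(-12)<g<\omega(12)$. A convex function of $\tau$ has at most two intervals of monotonicity. This variation is therefore at most $2(\omega(12)-\omega(-12))=48$.

For $m\geqslant12$, the total is at most $96+48\ln(m/6)\leqslant60\ln m$.

**(d)** Testing $q=0$ shows that $s\geqslant\frac12-m=s(\bar y)$, so $\bar y$ minimizes $g$. If $y_N\geqslant-\frac12$, then (12) gives $s(y)-s(\bar y)\geqslant m-1$. The claim follows from $\omega'\geqslant\frac12$. ∎
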